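# STOCHASTIC CONVEX PROGRAMMING WITH BOUNDED DECISIONS: DUALITY WITH FINITELY MANY PRICES

Claude

*Autonomous unpublished manuscript*

For two-stage stochastic convex programs with compact decision sets, Rockafellar and Wets proved that the least expected cost equals the supremum of a dual problem over summable multipliers. Under the same hypotheses, a uniform form of this theorem is obtained. Multipliers with at most $n_1+\binom{m_2}{d}(12/\varepsilon)^d$ distinct values recover the optimal value, up to a relaxation of the second-stage constraints proportional to $\varepsilon$ and an explicit error in the cost. Here $n_1,n_2$ are the dimensions of the decisions, $m_2$ is the number of second-stage constraints, and $d=\min\{m_2,n_2\}$. The count depends neither on the distribution nor on the functions in the problem, and for small $\varepsilon$ it is best possible apart from the constant 12. A bound of the same order holds for any finite number of stages if each stage after the first brings a new continuous random variable. Without that condition there is no such bound for three stages.

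**1. Introduction.** Let $(S,\Sigma,\sigma)$ be a probability space, with expectation $E$. Let $C_1\subset R^{n_1}$ and $C_2\subset R^{n_2}$ be nonempty, *compact* and convex. As in [14], the data are finite convex functions $f_{1i}$ on $R^{n_1}$, $0\le i\le m_1$, and $f_{2i}(s,\cdot,\cdot)$ on $R^{n_1}\times R^{n_2}$, $0\le i\le m_2$. At each fixed point, $f_{20}$ is summable in $s$, and the other $f_{2i}$ are measurable and bounded in $s$. We take $n_1,n_2,m_2\ge1$ and write $f_k=(f_{k1},\dots,f_{km_k})$.

Let $X_0$ consist of the pairs $x=(x_1,x_2(\cdot))$ with $x_1\in C_1$ and $x_2:S\to C_2$ measurable. For $u\in U=R^{m_1}\times\mathscr L^\infty_{m_2}$, problem $\mathbf P(u)$ is to minimize
$$f_{10}(x_1)+Ef_{20}(s,x_1,x_2(s)) \tag{1.1}$$
over $X_0$ subject to
$$f_1(x_1)\le u_1,\qquad f_2(s,x_1,x_2(s))\le u_2(s)\quad\text{a.s.} \tag{1.2}$$
Its value is $\varphi(u)$, and $\mathbf P=\mathbf P(0)$. The dual problem $\mathbf D$ is to maximize
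$$g(y)=\inf_{x\in X_0}\big\{f_{10}+y_1\cdot f_1+E[f_{20}+y_2\cdot f_2]\big\} \tag{1.3}$$
over the nonnegative $y\in Y=R^{m_1}\times\mathscr L^1_{m_2}$.

The main result of Rockafellar and Wets [14, Theorem 3] states that $\min\mathbf P=\sup\mathbf D$ and that $\varphi$ is weakly lower semicontinuous. The supremum need not be attained, and the theorem places no limit on how complicated a good price system $y_2$ must be. Our purpose is to find that limit.

Let $\mathbf D_N$ be $\mathbf D$ with the restriction that $y_2$ take at most $N$ values. For any one problem, $\sup\mathbf D_N\to\sup\mathbf D$, because simple functions are dense in $\mathscr L^1$. This gives nothing uniform, even when a bound on $\|y_2\|_1$ is known, since the mass of $y_2$ may be spread over arbitrarily many orders of magnitude.

Two quantities set the scale of the problem. Fix $B>0$ with $f_{2i}\ge-B$ on $S\times C_1\times C_2$ for $i\ge1$, and let $w(s)$ be the oscillation (maximum minus minimum) of $f_{20}(s,\cdot,\cdot)$ on $C_1\times C_2$. A convex function on a cube is bounded, above and below, in terms of its values at the center and the vertices. Hence $B$ exists and $w$ is summable. For $0<\varepsilon\le1$ put
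$$\omega(\varepsilon)=\min_{W\ge0}\{\varepsilon W+E(w-W)^+\}. \tag{1.4}$$
This is $\varepsilon$ times a conditional value-at-risk of $w$ [13]. We have $\omega(\varepsilon)\le\varepsilon\|w\|_\infty$, and in every case $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Let $\mathbf e\in U$ have $\mathbf e_1=0$ and $\mathbf e_2\equiv(1,\dots,1)$. With $d=\min\{m_2,n_2\}$, we prove in §4 that
$$\varphi(\varepsilon B\mathbf e)-\omega(\varepsilon)\le\sup\mathbf D_N\le\min\mathbf P
\quad\text{whenever}\quad N\ge n_1+\binom{m_2}{d}\Big(\frac{12}{\varepsilon}\Big)^{d}. \tag{1.5}$$
The left side tends to $\min\mathbf P$ as $\varepsilon\downarrow0$, so (1.5) contains the theorem of [14]. No strict feasibility, completeness of recourse or smoothness is assumed. When $\mathbf P$ is feasible, all but $n_1$ of the prices can even be taken from an explicit list which, up to one scale factor, depends only on $m_2,n_2,\varepsilon$. Several stages are treated in §5, and §6 shows that the count in (1.5) is sharp apart from the constant.

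Later work on the theorem of [14] has mostly concerned its hypotheses and the choice of spaces. Singular multipliers give dual attainment under strict feasibility [15]. Geiersbach and Wollner [7] allow decisions in Banach spaces. Pennanen and Perkkiö [9], [10] treat several stages and replace compactness by a recession condition and a lower bound. These results do not bound the number of prices, and §6 shows that (1.5) has no counterpart under the hypotheses of [9].

The closest results come from the theory of aggregation. Making $y_2$ constant on the cells of a partition amounts to imposing the constraints only in the mean on each cell; see Birge [1], Wright [19] and Kuhn [8]. For linear problems with fixed recourse and finitely many scenarios, notably those with simple recourse, Song and Luedtke [18] obtained exact partitions whose size does not grow with the number of scenarios. Their partition method was extended to general distributions in [11] and [6]. The size bound rests on the finitely many vertices of a fixed dual polyhedron. With nonlinear or random recourse there is no such polyhedron, and the list constructed in §2 takes its place. We know of no earlier distribution-free bound for this general case.

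**2. A universal list of prices.** The following standard facts will be used.

(A) *Helly's theorem.* A finite family of convex sets in $R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection [12, Theorem 21.6].

(B) If finitely many real convex functions $h_j$ on a nonempty convex set satisfy $\max_jh_j\ge\tau$ there, then some convex combination of them is $\ge\tau$ there [12, Theorem 21.1].

(C) *Minimax.* Let $H(x,\mu)$ be real, convex and lower semicontinuous in $x$ on a compact convex set, and affine in $\mu$ on a convex set. Then $\sup_\mu\min_xH=\min_x\sup_\mu H$ [5].

(D) If lower semicontinuous functions on a compact space increase to a limit, their minima increase to the minimum of the limit.

(E) A function measurable in $s$ and continuous in $z$, with $z$ in a compact subset of $R^n$, has a minimizer $z(s)$ that is measurable in $s$ [17, Theorem 14.37].

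(F) The measurable functions with values in a compact convex subset of $R^n$ form a weakly compact subset of $\mathscr L^2_n$. On it, $z\mapsto E\psi(s,z(s))$ is weakly lower semicontinuous if $\psi$ is measurable in $s$, convex and continuous in $z$, and dominated by a summable function. (The functional is convex and norm continuous.) The same holds for increasing limits of such $\psi$.

Fix integers $m,n\ge1$ and numbers $0<\varepsilon\le1$, $B>0$, $W\ge0$. Put $d=\min\{m,n\}$ and $r=\lceil d+d/\varepsilon\rceil$. Let $\mathscr A$ be the set of nonnegative integer vectors $(a_0,a)=(a_0,a_1,\dots,a_m)$ with sum $r$ and at most $d+1$ nonzero entries. Define a list of prices and a list of directions by
$$\Pi=\Big\{\frac WB\,\frac a{a_0}\ \Big|\ (a_0,a)\in\mathscr A,\ a_0\ge1\Big\},\qquad \Lambda=\{a\mid(0,a)\in\mathscr A\}. \tag{2.1}$$
Note that $0\in\Pi$. There are $\binom{r+d}d$ ways to distribute the sum $r$ over $d+1$ given places. Since $r+d\le4d/\varepsilon$ and $d!\ge(d/3)^d$,
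$$|\Pi|\le\binom md\Big(\frac{12}\varepsilon\Big)^d,\qquad |\Pi|+|\Lambda|\le\binom{m+1}{d+1}\Big(\frac{12}\varepsilon\Big)^d. \tag{2.2}$$

PROPOSITION 1. *Let $f_0,\dots,f_m$ be real convex functions on a nonempty convex set $C\subset R^n$, and put $f=(f_1,\dots,f_m)$. Suppose $f_i\ge-B$ for $i\ge1$ and the oscillation of $f_0$ is at most $w<\infty$.*

(a) *If $q=\inf\{f_0(z)\mid z\in C,\ f_i(z)\le\varepsilon B\text{ for }i\ge1\}$ is finite, there is $\pi\in\Pi$ with*
$$f_0+\pi\cdot f\ge q-\varepsilon W-(w-W)^+\quad\text{on }C.$$

(b) *If $\max_{i\ge1}f_i\ge\varepsilon B+\theta$ on $C$, where $\theta\ge0$, there is $\rho\in\Lambda$ with $\rho\cdot f\ge\theta$ on $C$.*

*Proof.* Both parts rest on one rounding step. Let $h_j$, $j\in J$, be at most $d+1$ real convex functions on $C$ with $h_j\ge-1$ and $\max_jh_j\ge\varepsilon+\tau$, where $\tau\ge0$. Fix $j_0\in J$. We claim there are integers $a_j\ge0$ with
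$$\sum_ja_j=r,\qquad a_{j_0}\ge1,\qquad\sum_ja_jh_j\ge\tau\ \text{ on }C. \tag{2.3}$$
By (B), there are convex weights $\lambda_j$ with $\sum\lambda_jh_j\ge\varepsilon+\tau$. Put $k=r-d$, so that $k\ge d/\varepsilon\ge1$. Take $a_j=\lceil k\lambda_j\rceil$ for $j\ne j_0$, and let $a_{j_0}$ complete the sum to $r$. The rounding adds less than $d$ in total, so $a_{j_0}>k\lambda_{j_0}\ge0$. The numbers $a_j-k\lambda_j$ are therefore nonnegative with sum $d$, and
$$\sum a_jh_j=k\sum\lambda_jh_j+\sum(a_j-k\lambda_j)h_j\ge k(\varepsilon+\tau)-d\ge\tau .$$

(a) If $W=0$, take $\pi=0$. Otherwise put $\beta=\min\{q,\inf_Cf_0+W\}$, so that $\beta\ge q-(w-W)^+$. The convex subsets $\{f_0<\beta\}$ and $\{f_i\le\varepsilon B\}$, $i\ge1$, of $C$ have no common point, although those with $i\ge1$ do. By (A), there is $I\subset\{1,\dots,m\}$ with $|I|\le d$ such that the first set and those indexed by $I$ have no common point. Apply (2.3), with $\tau=0$ and $j_0=0$, to
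$$h_0=\varepsilon+(f_0-\beta)/W,\qquad h_i=f_i/B\quad(i\in I).$$
Multiplying by $W/a_0$ gives $\pi\in\Pi$ with $f_0+\pi\cdot f\ge\beta-\varepsilon W$.

(b) By (A), at most $\min\{m,n+1\}\le d+1$ of the sets $\{f_i<\varepsilon B+\theta\}$ already have empty intersection. Apply (2.3) to the corresponding $h_i=f_i/B$, with $\tau=\theta/B$. ∎

The weight $a_0$ of the objective is rounded together with the weights of the constraints. The list therefore becomes sparser as prices grow, and no factor $\log(1/\varepsilon)$ appears in (2.2).

**3. Reduction to the first stage.** For $\pi,\rho\ge0$ in $R^{m_2}$ and $t\ge0$, define
$$\ell(s,x_1,\pi)=\min_{x_2\in C_2}[f_{20}+\pi\cdot f_2],\qquad h(s,x_1,\rho)=\min_{x_2\in C_2}\rho\cdot f_2,$$
$$q(s,x_1,t)=\inf\{f_{20}\mid x_2\in C_2,\ f_{2i}\le t\text{ for }i\ge1\},$$
where the functions are evaluated at $(s,x_1,x_2)$. Both $\ell$ and $h$ are finite and convex in $x_1\in R^{n_1}$, and summable in $s$. Put
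$$C_1'=\{x_1\in C_1\mid f_1(x_1)\le0\},\qquad K=\{x_1\in C_1'\mid q(s,x_1,0)<\infty\text{ a.s.}\}.$$
The measurable selection result [14, Theorem 2], applied to $\mathbf P(t\mathbf e)$, says that
$$\varphi(t\mathbf e)=\inf_{x_1\in C_1'}\{f_{10}(x_1)+Eq(s,x_1,t)\}. \tag{3.1}$$
In particular, $\mathbf P$ is feasible if and only if $K\neq\emptyset$.

For any finite nonempty set $\Pi$ of nonnegative vectors in $R^{m_2}$, let
$$v(\Pi)=\inf_{x_1\in K}\Big\{f_{10}(x_1)+E\max_{\pi\in\Pi}\ell(s,x_1,\pi)\Big\}. \tag{3.2}$$
In (3.2) the price is chosen after $x_1$ is known, and the condition $x_1\in K$ is imposed outright. In $\mathbf D$ the prices come first and must enforce that condition themselves. The next theorem shows that these two differences together cost only $n_1$ extra prices in the feasible case. Its counting step is a convex form of the basic-solution argument of [18]. The use of Helly's theorem to discard constraints is classical in semi-infinite programming [2].

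THEOREM 1. *Let $\Pi$ be any such finite set, and let $\alpha<v(\Pi)$ be real. There is a nonnegative $y\in Y$ with $g(y)>\alpha$ such that $y_2$ takes at most $n_1$ values outside $\Pi$ if $\mathbf P$ is feasible, and at most $n_1+1$ otherwise.*

*Proof.* Consider a finite measurable partition $S_1,\dots,S_p$ of $S$ and a finite set $\Theta$ of nonnegative vectors. Let $\ell_k(x_1,\pi)$ and $h_k(x_1,\rho)$ be the integrals of $\ell$ and $h$ over $S_k$. They are finite and convex in $x_1$, hence continuous. Let $G$ be the compact set of those $x_1\in C_1'$ for which
$$f_{10}(x_1)+\sum_k\max_{\pi\in\Pi}\ell_k(x_1,\pi)\le\alpha,\qquad h_k(x_1,\rho)\le0\quad(1\le k\le p,\ \rho\in\Theta).$$
The set $G$ shrinks when the partition is refined or $\Theta$ is enlarged.

No point belongs to all the sets $G$. A point $x_1\in K$ is excluded by partitioning $S$ according to which $\pi$ maximizes $\ell(s,x_1,\pi)$. If $x_1\in C_1'\setminus K$, then $\min_{x_2\in C_2}\max_{i\ge1}f_{2i}>0$ on a set of positive measure. By (B) and the continuity of $h$ in $\rho$, each $s$ in that set has $h(s,x_1,\rho)>0$ for some rational $\rho\ge0$. One such $\rho$ serves on a set of positive measure, and taking that set as a cell excludes $x_1$. By compactness, we may therefore fix a partition and a set $\Theta$ for which $G=\emptyset$.

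The following convex conditions on $(x_1,z)\in C_1'\times R^p$ are then inconsistent:

(i) $f_{10}(x_1)+\sum_kz_k\le\alpha$;

(ii) $\ell_k(x_1,\pi)\le z_k$, for each $k$ and each $\pi\in\Pi$;

(iii) $h_k(x_1,\rho)\le0$, for each $k$ and each $\rho\in\Theta$.

By (A), some subsystem of at most $n_1+p+1$ conditions is inconsistent. If it contains (i) and one condition (ii) for every $k$, then it has at most $n_1$ conditions besides these $p+1$.

Otherwise, for any $x_1$, its conditions of types (i) and (ii) can be met by a choice of $z$. Its conditions of type (iii) are then inconsistent on $C_1'$. Points of $K$ satisfy (iii), so $K=\emptyset$. In this case we use (A) in $R^{n_1}$ to retain an inconsistent set of at most $n_1+1$ conditions (iii), and we adjoin (i) and one condition (ii) for each $k$.

In either case the resulting system is described by nonempty sets $\Pi_k\subset\Pi$ and by sets $\Theta_k\subset\Theta$. We have $|\Pi_k|=1$ and $\Theta_k=\emptyset$ for all but $n_1$ indices $k$, or all but $n_1+1$ when $K=\emptyset$. Consider
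$$f_{10}(x_1)+y_1\cdot f_1(x_1)+\sum_k\Big[\sum_{\pi\in\Pi_k}\mu_{k\pi}\ell_k(x_1,\pi)+\sum_{\rho\in\Theta_k}\lambda_{k\rho}h_k(x_1,\rho)\Big], \tag{3.3}$$
where $y_1\ge0$, $\lambda_{k\rho}\ge0$, and each $\mu_k$ is a probability vector. By inconsistency, the supremum of (3.3) over these multipliers exceeds $\alpha$ at every $x_1\in C_1$. By (C), one choice of multipliers makes its minimum over $C_1$ exceed $\alpha$. With this choice, set
$$y_2(s)=\sum_{\pi\in\Pi_k}\mu_{k\pi}\pi+\sum_{\rho\in\Theta_k}\lambda_{k\rho}\rho\qquad(s\in S_k).$$
For $s\in S_k$ and $x_2\in C_2$,
$$f_{20}+y_2(s)\cdot f_2\ge\sum_\pi\mu_{k\pi}\ell(s,x_1,\pi)+\sum_\rho\lambda_{k\rho}h(s,x_1,\rho).$$
Integration gives $g(y)>\alpha$. On every cell with $|\Pi_k|=1$ and $\Theta_k=\emptyset$, the value of $y_2$ lies in $\Pi$. ∎

For fixed linear recourse this gives an exact result, a counterpart of [18] for arbitrary distributions and convex dependence on $x_1$.

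COROLLARY. *Suppose $\mathbf P$ is feasible, $C_2$ is a polytope, and $f_{2i}=b_i(s,x_1)+c_i\cdot x_2$ for $0\le i\le m_2$, with nonrandom $c_i$. Let $\nu$ be the number of vertices of*
$$\Big\{(\pi,\tau)\ \Big|\ \pi\ge0,\ \ \tau\le\Big(c_0+\sum_{i\ge1}\pi_ic_i\Big)\cdot x_2\ \text{ for all }x_2\in C_2\Big\}.$$
*Then $\inf\mathbf P=\sup\mathbf D_{n_1+\nu}$.*

*Proof.* By linear programming duality, $q(s,x_1,0)$, when finite, is the maximum of $b_0+\sum\pi_ib_i+\tau$ over this polyhedron. The polyhedron contains no line, so the maximum is attained at a vertex. If $\Pi$ consists of the $\pi$-components of the vertices, (3.1) gives $v(\Pi)=\varphi(0)$. Now use Theorem 1 and weak duality. ∎

**4. Duality.** We now combine the two preceding sections.

THEOREM 2. *Under the assumptions of §1, which include the boundedness of $C_1$ and $C_2$, let $0<\varepsilon\le1$, $d=\min\{m_2,n_2\}$ and*
$$N\ge n_1+\binom{m_2}d\Big(\frac{12}\varepsilon\Big)^d.$$
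*Then*
$$\varphi(\varepsilon B\mathbf e)-\omega(\varepsilon)\le\sup\mathbf D_N\le\min\mathbf P, \tag{4.1}$$
*and the left side tends to $\min\mathbf P>-\infty$ as $\varepsilon\downarrow0$.*

*More precisely, let $\Pi$ be the list (2.1) for $m=m_2$, $n=n_2$ and a $W$ attaining (1.4). If $\mathbf P$ is feasible, (4.1) remains true when $y_2$ is allowed at most $n_1$ values outside $\Pi$. If $\mathbf P$ is infeasible, then already $\sup\mathbf D_{n_1+2}=+\infty$.*

*Proof.* The feasible set of $\mathbf P(u)$ is convex and closed in the $\mathscr L^2$ norm, so by (F) it is weakly compact. The cost (1.1) is finite and weakly lower semicontinuous on $X_0$. Thus $\varphi(u)>-\infty$, and the infimum is attained whenever $\mathbf P(u)$ is feasible. As $t\downarrow0$, the feasible sets of $\mathbf P(t\mathbf e)$ decrease to that of $\mathbf P$, and (D) gives $\varphi(t\mathbf e)\uparrow\varphi(0)$. This proves the limit assertion. The right-hand inequality in (4.1) is weak duality.

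If $\mathbf P$ is infeasible, apply Theorem 1 to the list $\{0\}$, for which $v=+\infty$, and note that $N\ge n_1+2$.

Suppose $\mathbf P$ is feasible, and let $x_1\in K$. For almost every $s$, Proposition 1(a) applies to the functions $f_{2i}(s,x_1,\cdot)$ on $C_2$. It gives
$$\max_{\pi\in\Pi}\ell(s,x_1,\pi)\ge q(s,x_1,\varepsilon B)-\varepsilon W-(w(s)-W)^+ .$$
Integrating and using (3.1), we obtain $v(\Pi)\ge\varphi(\varepsilon B\mathbf e)-\omega(\varepsilon)$. Theorem 1 and (2.2) finish the proof. ∎

Each $\mathbf P(u)$ is a problem of the same type as $\mathbf P$, with $f_k-u_k$ in place of $f_k$. Letting $\varepsilon\downarrow0$ in Theorem 2 therefore yields
$$\varphi(u)=\sup_{y\ge0}\{g(y)-u_1\cdot y_1-E\,u_2\cdot y_2\}\quad\text{for all }u\in U.$$
So $\varphi$ is weakly lower semicontinuous and equals its biconjugate, which recovers the rest of [14, Theorem 3].

In primal terms, Theorem 2 says that the almost sure constraints can be replaced, within the stated error, by a bounded number of averages.

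COROLLARY 1. *Let $\varepsilon$ and $N$ be as in Theorem 2, and let $\alpha<\varphi(\varepsilon B\mathbf e)-\omega(\varepsilon)$. There is a measurable partition of $S$ into at most $N$ cells such that the cost (1.1) exceeds $\alpha$ for every $x\in X_0$ satisfying*
$$f_1(x_1)\le0,\qquad\int_Af_2(s,x_1,x_2(s))\,\sigma(ds)\le0\quad\text{for each cell }A.$$

*Proof.* Take $y$ admissible in $\mathbf D_N$ with $g(y)>\alpha$, and let the cells be the level sets of $y_2$. The cost of any such $x$ is at least the expression minimized in (1.3). ∎

Under strict feasibility the theorem gives a rate for the duality gap itself, whether or not $\mathbf D$ has a solution.

COROLLARY 2. *Suppose that $w$ is bounded and $\varphi(-\delta\mathbf e)<\infty$ for some $\delta>0$. Put $\Delta=\varphi(-\delta\mathbf e)-\varphi(0)$. For $N\ge n_1+\binom{m_2}d12^d$,*
$$0\le\min\mathbf P-\sup\mathbf D_N\le12\Big(\|w\|_\infty+\frac{B\Delta}\delta\Big)\binom{m_2}d^{1/d}(N-n_1)^{-1/d}.$$

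*Proof.* Convexity of $\varphi$ gives $\varphi(0)-\varphi(t\mathbf e)\le t\Delta/\delta$ for $t\ge0$. Apply (4.1) with $\varepsilon=12\binom{m_2}d^{1/d}(N-n_1)^{-1/d}$. ∎

**5. Several stages.** Let $\{\emptyset,S\}=\Sigma_1\subset\dots\subset\Sigma_T\subset\Sigma$ be $\sigma$-fields, with conditional expectations $E_t$. Let $C_t\subset R^{n_t}$ be nonempty, compact and convex, and put $C^t=C_1\times\dots\times C_t$. The functions $f_{ti}(s,x_1,\dots,x_t)$, $0\le i\le m_t$, are everywhere finite and convex in the decisions. In $s$ they are $\Sigma_t$-measurable, summable for $i=0$ and bounded for $i\ge1$. We take $m_t,n_t\ge1$ for $t\ge2$. Let $X^t$ be the set of $(x_1,\dots,x_t)$ with each $x_\tau:S\to C_\tau$ measurable for $\Sigma_\tau$. It is weakly compact in $\mathscr L^2$.

Now $\varphi(u)$ is the infimum of $E\sum_tf_{t0}$ over $X^T$ subject to $f_t\le u_t$ a.s. for every $t$. The perturbation $\mathbf e$ relaxes by one unit each constraint with $t\ge2$. For nonnegative, summable, $\Sigma_t$-measurable $y_t$, put
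$$g(y)=\inf_{X^T}E\sum_t(f_{t0}+y_t\cdot f_t).$$
Choose $B>0$ with $f_{ti}\ge-B$ on $S\times C^t$ for $t\ge2$ and $i\ge1$. Let $w(s)$ be the sum over $t\ge2$ of the oscillations of $f_{t0}(s,\cdot)$ on $C^t$, and define $\omega$ by (1.4). We assume:

(N) *For each $t\ge2$ there is a $\Sigma_t$-measurable $\xi_t$ that is uniformly distributed on $[0,1]$ and independent of $\Sigma_{t-1}$.*

For $T=2$ this says that $\sigma$ is nonatomic on $\Sigma_2$.

Integrands that are continuous on $C^\tau$ and dominated by a summable function will be regarded as Bochner summable maps into the space of continuous functions on $C^\tau$, with the maximum norm. Conditional expectations are taken in that sense. They preserve convexity and inequalities, and $E_t$ commutes with substitution of a $\Sigma_t$-measurable argument.

The following is a purification argument in the tradition of [3] and [4].

PROPOSITION 2. *Assume* (N) *and let $t\ge2$. Let $\Phi$ be real, convex and weakly lower semicontinuous on $X^{t-1}$. Let $\psi_\pi$, for $\pi$ in a finite set $\Pi'$, be $\Sigma_t$-measurable convex integrands on $C^{t-1}$ of the kind just described. Then*
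$$\sup_y\min_{x\in X^{t-1}}\{\Phi(x)+E\psi_{y(s)}(s,x(s))\}\ge\min_{x\in X^{t-1}}\{\Phi(x)+E\max_\pi\psi_\pi(s,x(s))\},$$
*where $y$ runs over the $\Sigma_t$-measurable maps into $\Pi'$.*

*Proof.* Let $\mu$ run over the simple $\Sigma_t$-measurable probability vectors on $\Pi'$. By (C) and (F), the right side equals
$$\sup_\mu\min_x\Big\{\Phi(x)+E\sum_\pi\mu_\pi\psi_\pi(s,x(s))\Big\}.$$
Fix $\mu$, and divide $[0,1)$ into consecutive intervals $J_\pi(s)$ of lengths $\mu_\pi(s)$. Put $y^\nu(s)=\pi$ when the fractional part $\{\nu\xi_t(s)\}$ lies in $J_\pi(s)$. It suffices to show that $E\psi_{y^\nu}-E\sum\mu_\pi\psi_\pi\to0$ uniformly on $X^{t-1}$ as $\nu\to\infty$.

This difference is a finite sum of terms $E[\chi_\nu Z(s,x(s))]$, where $Z$ is Bochner summable and $\chi_\nu=1_J(\{\nu\xi_t\})-|J|$ for a fixed interval $J$. Since $x$ is $\Sigma_{t-1}$-measurable, each term is at most $E\|E_{t-1}(\chi_\nu Z)\|$ in absolute value.

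That quantity is unchanged if $Z$ is conditioned on the $\sigma$-field generated by $\Sigma_{t-1}$ and $\xi_t$, and it never exceeds $E\|Z\|$. By linearity and density, we need only consider $Z=1_A1_{J'}(\xi_t)z$, with $A\in\Sigma_{t-1}$, $J'$ an interval in $[0,1]$, and $z$ a fixed continuous function. For such $Z$, independence bounds it by
$$\|z\|\,\Big|\int_{J'}\big(1_J(\{\nu\tau\})-|J|\big)\,d\tau\Big|\le\|z\|/\nu.\qquad∎$$

THEOREM 3. *In the setting of this section, assume* (N)*. Let $0<\varepsilon\le1$ and $d_t=\min\{m_t,n_t\}$. For every real $\alpha<\varphi(\varepsilon B\mathbf e)-(T-1)\omega(\varepsilon)$ there is an admissible $y$ with $g(y)>\alpha$ such that, for each $t\ge2$, $y_t$ takes at most*
$$\binom{m_t+1}{d_t+1}\Big(\frac{12}\varepsilon\Big)^{d_t}$$
*values.*

*Proof.* Fix $W$ attaining (1.4). We use a penalized form of the dynamic programming recursion of [16]. Put $p_t=(\max_{i\ge1}f_{ti}-\varepsilon B)^+$, and for $k=1,2,\dots$ define
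$$c_T^k=f_{T0},\qquad q_t^k=\min_{x_t\in C_t}[c_t^k+kp_t],\qquad c_{t-1}^k=f_{t-1,0}+E_{t-1}q_t^k\quad(t=T,\dots,2).$$
Outside a null set, these functions are continuous and convex, and they increase with $k$ to limits $c_t$ and $q_t$. By (D) and monotone convergence,
$$q_t=\inf\{c_t\mid x_t\in C_t,\ p_t=0\},\qquad Ec_{t-1}=E[f_{t-1,0}+q_t]\ \text{ on }X^{t-1}. \tag{5.1}$$

Define also the nonnegative convex integrands $v_T=0$ and $v_{t-1}=E_{t-1}\min_{x_t\in C_t}[v_t+p_t]$, and put
$$b_t^-=E_t\sum_{\tau\ge t}\min_{C^\tau}f_{\tau0},\qquad b_t^+=E_t\sum_{\tau\ge t}\max_{C^\tau}f_{\tau0}.$$
Backward induction gives $b_t^-+kv_t\le c_t^k\le b_t^++kv_t$. Hence $c_t$ is finite exactly where $v_t=0$, and there it lies between $b_t^-$ and $b_t^+$. For $t\ge2$ we have $b_t^+-b_t^-\le E_tw$.

We shall choose $y_1,y_2,\dots,y_T$ in turn so that
$$\gamma_t:=\inf_{X^t}E\Big[\sum_{\tau<t}f_{\tau0}+\sum_{\tau\le t}y_\tau\cdot f_\tau+c_t\Big]>\alpha+(T-t)\omega(\varepsilon). \tag{5.2}$$
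Since $\gamma_T=g(y)$, this gives $g(y)>\alpha$.

By (E), every $x_1\in C_1$ extends to an element of $X^T$ for which
$$c_1^k(x_1)=E\Big[\sum_tf_{t0}+k\sum_{t\ge2}p_t\Big].$$
Therefore (C), followed by (D) and (F), gives
$$\sup_{y_1\ge0}\gamma_1\ge\sup_k\ \inf\{c_1^k(x_1)\mid x_1\in C_1,\ f_1(x_1)\le0\}\ge\varphi(\varepsilon B\mathbf e).$$
So (5.2) can be met for $t=1$.

Suppose it holds for $t-1$. On $X^{t-1}$ put $\Phi=E\sum_{\tau<t}(f_{\tau0}+y_\tau\cdot f_\tau)$. By (5.1), $\gamma_{t-1}=\inf\{\Phi+Eq_t\}$. Let $\Pi$ and $\Lambda$ be the lists (2.1) for $m_t,n_t$, and let $\Pi_M=\Pi\cup M\Lambda$ for $M=1,2,\dots$. Define integrands on $C^{t-1}$ by
$$\ell_\pi^k=\min_{x_t\in C_t}[c_t^k+\pi\cdot f_t],\qquad\ell_\pi=\sup_k\ell_\pi^k,\qquad\theta=\sup_k\min_{x_t\in C_t}[p_t+kv_t].$$
By (D), $\ell_\pi$ and $\theta$ are the infima of $c_t+\pi\cdot f_t$ and of $p_t$ over the compact convex set $\Gamma=\{x_t\in C_t\mid v_t=0\}$. We claim that
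$$\max_{\pi\in\Pi_M}\ell_\pi\ge\psi_M:=\max\Big\{\max_{\pi\in\Pi}\ell_\pi,\ b_t^-+M\theta\Big\}. \tag{5.3}$$
If $\Gamma$ is empty, both sides are $+\infty$. If $\theta=0$, the claim follows from $\ell_0\ge b_t^-$. If $0<\theta<\infty$, it follows from Proposition 1(b) applied on $\Gamma$.

The integrands $\psi_M$ increase with $M$. Their limit is $+\infty$ where $\theta>0$, and Proposition 1(a) applies on $\Gamma$ where $\theta=0$. Hence
$$\lim_M\psi_M\ge q_t-\varepsilon W-(E_tw-W)^+ .$$
By monotone convergence and Jensen's inequality, $\lim_ME\psi_M\ge Eq_t-\omega(\varepsilon)$ on $X^{t-1}$. Each $E\psi_M$ is weakly lower semicontinuous by (F).

We now apply (D) as $M\to\infty$, use (5.3), and apply (D) again as $k\to\infty$. This gives $M$ and $k$ with
$$\min_{X^{t-1}}\Big\{\Phi+E\max_{\pi\in\Pi_M}\ell_\pi^k\Big\}>\alpha+(T-t)\omega(\varepsilon).$$
Proposition 2 yields a $\Pi_M$-valued $y_t$ for which $\min\{\Phi+E\ell^k_{y_t}\}$ exceeds the same number. Since $c_t\ge c_t^k$, (5.2) follows. The number of values of $y_t$ is bounded by (2.2). ∎

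For $T=2$, Theorem 3 shows that a nonatomic $\sigma$ admits a bound independent of $n_1$.

**6. Examples.** We first show that the additive term, the binomial factor and the exponent in Theorem 2 are all needed, in a single problem.

THEOREM 4. *For all $n_1,n_2,m_2\ge1$ there is a two-stage problem satisfying the assumptions of §1, with $B=1$, $w\le2$, and $\varphi(t\mathbf e)=-\kappa t$ for $|t|\le1$ and some $\kappa\in[1,2]$, which has the following property. If $0<\varepsilon\le1/48$ and $g(y)>-5\varepsilon$, then $y_2$ takes at least*
$$n_1+\binom{m_2}d\Big(\frac1{1200\,\varepsilon}\Big)^d$$
*values, where $d=\min\{m_2,n_2\}$.*

In this problem the left side of (4.1) is at least $-4\varepsilon$, so (4.1) fails for every smaller $N$. The exponent $1/d$ in Corollary 2 is likewise best possible.

*Proof.* Write $n=n_1$ and $m=m_2$. For each $d$-element set $I\subset\{1,\dots,m\}$ let
$$Q_I=\{s\in R^m\mid 1/(2d)\le s_i\le1/d\ \text{ for }i\in I,\ \ s_i=0\ \text{ for }i\notin I\}.$$
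Let $S$ consist of the union $S_0$ of these cubes and of $n$ further points, labeled $j=1,\dots,n$. Give the point $j$ the mass $\sigma_j=(8n)^{-j}$. Spread the remaining mass, which is at least $6/7$, uniformly over $S_0$.

Take $C_1=[-1,2n]^n$, $C_2=[-1,2d]^{n_2}$ and $f_{10}=-\frac1n\sum_jx_{1j}$, with no first-stage inequality constraints. At the point $j$, put $f_{20}=0$, $f_{21}=x_{1j}$, and $f_{2i}=-1$ for $i>1$. On $Q_I$, with $I=\{i_1<\dots<i_d\}$, put
$$f_{20}=\max\Big\{-1,\ -\sum_{k=1}^ds_{i_k}x_{2k}\Big\},\qquad f_{2i_k}=x_{2k},\qquad f_{2i}=-1\quad(i\ge1,\ i\notin I).$$
Then $B=1$ is admissible and $w\le2$. For $|t|\le1$, setting every variable equal to $t$ solves $\mathbf P(t\mathbf e)$. This gives the formula for $\varphi$, with $\kappa=1+\int_{S_0}|s|_1\,d\sigma$.

On $S_0$ the function $\ell$ does not depend on $x_1$, and by (E),
$$g(y)\le\sum_j\ \min_{-1\le z\le2n}\big(\sigma_jy_{21}(j)-1/n\big)z+\int_{S_0}\ell(s,y_2(s))\,\sigma(ds).$$
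The minima and the integrand are nonpositive, as one sees by setting the variables to zero. If $g(y)>-5\varepsilon$, then each minimum and the integral exceed $-5\varepsilon>-1$.

Taking $z=-1$ and $z=2n$ gives $1/(2n)<\sigma_jy_{21}(j)<2$, that is,
$$4(8n)^{j-1}<y_{21}(j)<2(8n)^j .$$
These intervals are disjoint. So $y_2$ has $n$ distinct values with first component greater than 4.

Call $s\in S_0$ *good* if $\ell(s,y_2(s))>-12\varepsilon$. The other points of $S_0$ have total mass at most $5/12<3/7$, so at least half of $S_0$ is good. Let $s\in Q_I$ be good, and put $\pi=y_2(s)$. The choice $x_{2k}=\operatorname{sign}(s_{i_k}-\pi_{i_k})$ shows that
$$|\pi-s|_1<12\varepsilon\le1/4. \tag{6.1}$$
In particular, $\pi$ is none of the $n$ values already found.

Next take $x_{2k}=1/s_{i_k}$ for one $k$, with the other coordinates zero. This gives $-1+\pi_{i_k}/s_{i_k}>-1/4$. Hence $I$ is contained in $J(\pi)=\{i\mid\pi_i\ge1/(4d)\}$, and (6.1) implies $|J(\pi)|\le2d$. A single value $\pi$ therefore occurs at good points of at most $4^d$ cubes.

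Within each cube, (6.1) confines those points to a set of $d$-dimensional volume at most $(24\varepsilon)^d/d!$. This is a fraction at most $(144\varepsilon)^d$ of the cube. Covering half of $S_0$ thus requires at least
$$\tfrac12\binom md(576\,\varepsilon)^{-d}\ge\binom md(1200\,\varepsilon)^{-d}$$
further values. ∎

The second example shows that (N) cannot be omitted from Theorem 3, even at the price of a larger bound. Let $T=3$ and $S=\{1,\dots,n\}\times\{0,1\}$. The first coordinate $j$ is uniformly distributed and generates $\Sigma_2$. Given $j$, the second coordinate equals 1 with probability $4^{-j}$, and $\Sigma_3$ contains all subsets of $S$. Take every $C_t=[-1,1]$, let $f_{20}=-x_2$ be the only nonzero cost, and put $f_{21}=-1$. Let $f_{31}$ equal $x_2$ at $(j,1)$ and $-1$ at $(j,0)$.

Then $B=1$, $\varphi(\varepsilon\mathbf e)=-\varepsilon$ and $\omega(\varepsilon)=2\varepsilon$, while
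$$g(y)\le-\frac1n\sum_j\big|4^{-j}y_3(j,1)-1\big| .$$
A given number $\eta$ satisfies $|4^{-j}\eta-1|<1/2$ for at most one $j$. If $y_3$ takes $N$ values, it follows that $g(y)\le-(n-N)/(2n)$. For $\varepsilon<1/10$, no fixed $N$ reaches the level $-5\varepsilon$ of Theorem 3 for all $n$, although every decision is one-dimensional.

Finally, the compactness of $C_2$ cannot be replaced by the hypotheses of [9, Theorem 9]. Take a trivial first stage, $s$ uniform on $[1,2]$, $C_2=R$, $f_{20}=-sx_2$ and $f_{21}=x_2$. The only feasible recession direction along which the cost does not increase is zero, and the perturbed cost is at least $-su_2$. So those hypotheses hold, and indeed $\min\mathbf P=\max\mathbf D=0$. But $g(y)=-\infty$ unless $y_2(s)=s$ almost surely, and therefore $\sup\mathbf D_N=-\infty$ for every $N$.
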